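# Exact Asymptotic Analysis of Agnostic Active Learning through a Boundary Fisher Information Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher information ratio (FIR) measures the quality of a query distribution when the label model is correct and the loss is logarithmic. A classifier, however, is judged by its error rate, and its model is usually wrong. In this agnostic setting, coming within $\varepsilon$ of the best classifier takes order $\varepsilon^{-2}$ labels in the worst case. We show that the worst case is exceptional, and we determine what happens instead.

For a parametric family of classifiers and almost every continuous label distribution, the optimal excess error after $n$ queries is asymptotically $\Phi/(2n)$, provided that the best classifier is a nonsingular member of the family. The constant $\Phi$ is the optimal value of a Fisher information ratio on the decision boundary. No model, noise condition or differentiability is assumed for the labels. The lower bound covers all adaptive strategies, and the upper bound needs only an unlabeled pool of size $N\gg n^{3/2}$. We also give a finite-sample version of the rate: after a small random perturbation, an arbitrary label distribution can be learned with $O(1/\varepsilon)$ labels.

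## 1 Introduction

An active learner chooses the covariates whose labels it requests from an oracle, and it pays for every label. To decide which requests are worth their price, it needs an objective that predicts the quality of the resulting classifier. Ideally the objective is exact: its optimal value can be approached by some learner and beaten by none.

A classical candidate is the Fisher information ratio $\operatorname{tr}[I_q^{-1}I_p]$ between a query distribution $q$ and the test distribution $p$ (Zhang and Oles, 2000). Sourati et al. (2017) related it to the asymptotic variance of the log-likelihood ratio. Chaudhuri et al. (2015) and Chen and Biros (2023) related it to the excess log-loss. Li and Zhao (2024) proved asymptotic optimality of greedy information rules, and Setoudehtazangi and McLachlan (2026) studied criteria built on the curvature of the classification risk. These analyses take the oracle to follow a parametric model. Optimal sampling without that assumption is understood for smooth losses (Bach, 2006; Kolossov et al., 2023), but the minimizer of a smooth loss need not minimize the error rate.

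The theory of *agnostic* active learning treats the error rate directly. In the worst case, order $\varepsilon^{-2}$ labels are necessary when the best error is positive (Kääriäinen, 2006; Beygelzimer et al., 2009), and Hanneke (2025) obtained the optimal leading term up to constants. Faster rates are known when a noise condition is assumed (Castro and Nowak, 2008; Hanneke, 2011; Koltchinskii, 2010). They hold up to constants or logarithms, so they do not single out a query distribution.

Several works lie between these two lines. For a threshold on the real line, stochastic approximation attains an exact constant (Lai and Robbins, 1979). Mallik et al. (2020) and Duan and Ning (2024) obtain parametric or nearly parametric rates for threshold parameters under smoothness assumptions. Mussmann and Liang (2018a) compute the asymptotic error of two-stage uncertainty sampling for a locally correct logistic model. Mussmann and Liang (2018b) observe that labels near the decision boundary reveal the gradient of the error rate. We build on that observation. To our knowledge, no exact optimal constant was known for general misspecified families, even with smooth label distributions.

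The contributions of this paper are:

- Proving that almost every label distribution has the second-order structure needed for an information bound, although the error rate need not be twice differentiable (Theorem 1).
- Showing that a boundary FIR gives the exact constant of agnostic active learning among all adaptive strategies (Theorem 2).
- Proving a finite-sample label complexity of $O(1/\varepsilon)$ for arbitrary, slightly perturbed label distributions, where passive learning can require $\varepsilon^{-3/2}$ labels (Theorem 3 and Proposition 1).
- Showing that the marginal need not be known when a pool of size $N\gg n^{3/2}$ is available (Proposition 2).

Sections 2 and 3 give the framework and the tools. Section 4 states the main theorem and proves the lower bound. Section 5 gives the algorithms. The two longest proofs are in the appendices.

## 2 The Framework and Assumptions

Covariates lie in a compact metric space $X$, which is the support of the test marginal $p$. There are $c$ classes, and we identify them with the unit vectors of $\mathbb R^c$. When $x$ is queried, the oracle draws a label $y$ from an unknown probability vector $\eta(x)$, independently of the past.

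The learner has a family of classifiers $h_\theta$, indexed by a compact set $\Theta\subset\mathbb R^d$ of any shape. The error rate and its minimum are
$$R(\theta)=1-\int \eta(x)^\top h_\theta(x)\,dp(x),\qquad R^*=\min_{\Theta}R .$$
A *strategy* $S$ with budget $n$ makes at most $n$ adaptive, possibly randomized queries and returns $\hat\theta\in\Theta$. Its excess error is $\mathcal E_n(S)=\mathbb E R(\hat\theta)-R^*$. Until Section 5.3, the strategy knows $p$ and may query any point of $X$.

We adopt the usual measurability conventions for empirical processes and make two assumptions. Neither involves the oracle.

**(A1)** *(Capacity)* The error sets $\{(x,y):h_\theta(x)\ne y\}$ have VC dimension at most $V$, where $V\ge1$.

**(A2)** *(Disagreement)* For each closed ball $B$ of radius $\rho$, the classifiers indexed by $\Theta\cap B$ all agree outside a set $\mathrm{DIS}(B)$ with $p(\mathrm{DIS}(B))\le K\rho$.

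In particular, $R$ is Lipschitz. For the exact constant we also need to know how the decision boundary moves. The following is a form of differentiation of sets (Khmaladze, 2007).

**Definition 1.** A parameter $\theta\in\Theta$ is *nonsingular* if there are a finite measure $\mu$ on $X$, a bounded measurable map $\psi:X\to\mathbb R^d$, and measurable labels $a(x)\neq b(x)$ with the following properties.

1. *(Boundary)* Let $h(x,z;u)$ equal $a(x)$ if $z+\psi(x)^\top u>0$, and $b(x)$ otherwise. Suppose that $r\to0$ along a sequence and that $\theta_1,\dots,\theta_J\in\Theta$ satisfy $(\theta_i-\theta)/r\to u_i$. Then
$$\frac1r\int F\big(x,h_{\theta_1}(x),\dots,h_{\theta_J}(x)\big)\,dp\ \to\ \int\!\!\int_{\mathbb R}F\big(x,h(x,z;u_1),\dots,h(x,z;u_J)\big)\,dz\,d\mu \tag{1}$$
for every continuous $F$ that vanishes when its $J$ labels coincide.
2. *(Invertibility)* Let $T$ be the span of all limits of $(\theta'-\theta)/|\theta'-\theta|$ as $\theta'\to\theta$ in $\Theta$. Then $\int(\psi^\top u)^2d\mu>0$ for every nonzero $u\in T$.
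3. *(Identifiability)* No other parameter gives a classifier equal to $h_\theta$ $p$-almost everywhere.

**Example.** Let $h_\theta$ choose the largest of the $C^1$ scores $f_y(x,\theta)$. Let $p$ be a continuous density on a sphere, or a continuous compactly supported density in Euclidean space. Suppose that $\nabla_x(f_a-f_b)\ne0$ wherever $a$ and $b$ tie for the top score, and that triple ties have zero surface measure. Then (A2) and (1) hold, and on the boundary between $a$ and $b$,
$$d\mu=\frac{p\,dS}{|\nabla_x(f_a-f_b)|},\qquad \psi=\nabla_\theta(f_a-f_b).$$
Indeed, disagreement is confined to slabs $|f_a-f_b|\le Cr$, which have mass $O(r)$. A small neighborhood of the triple ties contributes an arbitrarily small multiple of $r$. Elsewhere, use $f_a-f_b=rz$ as a local coordinate and apply dominated convergence.

For halfspaces through the origin, with unit normals and a positive continuous density on the sphere, every parameter is nonsingular.

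## 3 Background

### 3.1 Almost Every Label Distribution

Write $\eta=\operatorname{softmax}(\lambda)$ with $\lambda\in C(X;\mathbb R^c)$. The covariance of the label is $\Sigma(x)=\operatorname{diag}\eta(x)-\eta(x)\eta(x)^\top$. It is uniformly positive definite on the vectors whose entries sum to zero.

A statement holds for *almost every* $\lambda$ if it holds almost surely under **every** Gaussian measure with full support on $C(X;\mathbb R^c)$ (Phelps, 1978). Thus one may start from any continuous $\lambda_0$ and add an arbitrarily small Gaussian process with full support. The process may be rough or infinitely smooth.

Fix such a measure. Its Cameron–Martin space contains a sequence $g_1,g_2,\dots$ that is dense in $C(X;\mathbb R^c)$. Call a matrix field $g$ *admissible* if its finitely many columns come from this sequence.

**Slicing principle.** Let $g$ be admissible and $Z$ Borel. If $\{t:\lambda+gt\in Z\}$ is Lebesgue-null for every $\lambda$, then $Z$ is null.

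Indeed, Fubini's theorem shows that $Z-gt$ is null for some $t$, and Cameron–Martin shifts preserve null sets.

### 3.2 Three Classical Results

*Alexandrov's theorem* (Crandall et al., 1992, Theorem A.2). If $W(t)-C|t|^2$ is concave on $\mathbb R^m$, then $W$ has a second-order Taylor expansion at almost every point.

*The VC inequality* (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Over a class of sets of VC dimension at most $V$, the largest deviation of an $m$-sample frequency from its mean has $L^{10}$ norm at most $C\sqrt{V/m}$.

*The van Trees inequality* (Gill and Levit, 1995). Let $t\in\mathbb R^d$ have a smooth, compactly supported density $\pi$, and let $L_t$ be a smooth likelihood. For every estimator $\hat v$ and every $d\times d$ matrix $B$,
$$\mathbb E|\hat v-Bt|^2\ \ge\ \frac{(\operatorname{tr}B)^2}{\mathbb E|\nabla_t\log L_t|^2+\int|\nabla\pi|^2/\pi}. \tag{2}$$

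## 4 Fisher Information Ratio as the Exact Limit

### 4.1 Regular Oracles and the Boundary FIR

When $\eta$ is merely continuous, $R$ need not have a Hessian, and local minima may accumulate at its minimizer. We therefore differentiate the optimal value instead of the error rate.

**Definition 2.** The oracle $\lambda$ is *regular* if $R$ has a unique minimizer $\theta^*$, this minimizer is nonsingular, and for some symmetric $M\succeq0$,
$$\varphi(w):=\max_{\theta\in\Theta}\big[w^\top(\theta-\theta^*)-R(\theta)+R^*\big]=\tfrac12w^\top Mw+o(|w|^2)\quad\text{as }w\to0. \tag{3}$$

If $R$ has a positive definite Hessian $H$ at an interior minimizer, then $M=H^{-1}$. Rough oracles and active constraints can make $M$ singular.

**Theorem 1.** *For almost every $\lambda$, all minimizers of $R$ give the same classifier, and if one of them is nonsingular, then $\lambda$ is regular.*

The proof is in Appendix A. For a regular oracle, take $\mu,\psi,a,b$ at $\theta^*$. Let
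$$\sigma^2=(a-b)^\top\Sigma(a-b)$$
be the label noise across the boundary, and define
$$\boxed{\ \Phi=\Big(\int\sigma(x)\,\big|M^{1/2}\psi(x)\big|\,d\mu(x)\Big)^2.\ } \tag{4}$$

To see that this is an optimal FIR, suppose that $M=H^{-1}$. By (1), the gradient of $R$ is $-\int\psi\,(a-b)^\top\eta\,d\mu$. One query from a proposal $q$ on the boundary gives an importance-weighted estimate of this gradient. The label noise in that estimate has covariance
$$V_q=\int\sigma^2\psi\psi^\top\frac{d\mu}{dq}\,d\mu .$$
The corresponding sandwich information about $\theta^*$ is $I_q=HV_q^{-1}H$. The Cauchy–Schwarz inequality gives
$$\inf_q\operatorname{tr}[I_q^{-1}H]=\inf_q\operatorname{tr}[MV_q]=\Phi,\qquad dq^*\propto\sigma|M^{1/2}\psi|\,d\mu. \tag{5}$$
The test Fisher information has been replaced by the curvature of the error rate.

The next lemma is all that we use about the local shape of $R$. It is an instance of the duality between second derivatives of conjugate functions (Rockafellar, 1990). Let $M^{-1/2}$ denote the pseudo-inverse of $M^{1/2}$, and put
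$$Q(u)=\sup_w\big[w^\top u-\tfrac12w^\top Mw\big]=\begin{cases}\frac12|M^{-1/2}u|^2,&u\in\operatorname{range}M,\\ +\infty,&\text{otherwise.}\end{cases}$$

**Lemma 1.** *Let $\lambda$ be regular.*

1. *For some $\kappa>0$, we have $R(\theta)-R^*\ge\kappa|\theta-\theta^*|^2$ on $\Theta$.*
2. *If $r\to0$ and $(\theta_r-\theta^*)/r\to u$, then $\liminf\,(R(\theta_r)-R^*)/r^2\ge Q(u)$.*
3. *For each $w$ there are $\theta_r\in\Theta$ with $(\theta_r-\theta^*)/r\to Mw$ and $(R(\theta_r)-R^*)/r^2\to\frac12w^\top Mw$.*

*Proof.* For every $w$,
$$R(\theta)-R^*\ge w^\top(\theta-\theta^*)-\varphi(w).$$
By (3) and compactness, $\varphi(w)\le C|w|^2$ for all $w$. Optimizing over $w$ gives part 1. Replacing $w$ by $rw$, passing to the limit and then optimizing gives part 2.

For part 3, let $\theta_r$ attain $\varphi(rw)$. By part 1, $u_r=(\theta_r-\theta^*)/r$ is bounded. Moreover,
$$(R(\theta_r)-R^*)/r^2=w^\top u_r-\tfrac12w^\top Mw+o(1).$$
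By part 2, each limit point $u$ satisfies $Q(u)\le w^\top u-\frac12w^\top Mw$. Hence $w$ attains the supremum that defines $Q(u)$, which forces $u=Mw$. ∎

### 4.2 The Main Result

**Theorem 2.** *Assume (A1) and (A2).*

**(I)** *For every strategy $S$ and almost every regular $\lambda$,*
$$\limsup_{n\to\infty}\ n\,\mathcal E_n(S)\ \ge\ \Phi/2 .$$

**(II)** *There are strategies $S_k$, depending only on $p$ and the family of classifiers, such that for every regular $\lambda$,*
$$\limsup_{k\to\infty}\ \limsup_{n\to\infty}\ n\,\mathcal E_n(S_k)\ \le\ \Phi/2 .$$

**(III)** *Suppose that $S$ draws its queries independently from a fixed proposal $q$. Then $\limsup_n n\,\mathcal E_n(S)=\infty$ for almost every regular $\lambda$ such that $\Phi>0$ and $q$ is singular with respect to $\mu$.*

Thus the label complexity is $\Phi/(2\varepsilon)$ to first order. In the Example, part (III) applies to every proposal with a density, and in particular to passive learning. For the halfspaces on the sphere in the Example, almost every oracle is regular, so no condition on the oracle remains.

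**Corollary 1.** *For each Gaussian measure with full support, there is a sequence $k(n)\to\infty$ such that the single strategy $S_{k(n)}$ satisfies $\limsup_n n\mathcal E_n=\Phi/2$ almost surely on the regular oracles.*

*Proof.* Let $L_k=\limsup_n n\mathcal E_n(S_k)$. Choose increasing $n_k$ such that, with probability at least $1-2^{-k}$, we have $n\mathcal E_n(S_k)\le L_k+1/k$ for all $n\ge n_k$. Use $S_k$ when $n_k\le n<n_{k+1}$. Then apply the Borel–Cantelli lemma and parts (I) and (II). ∎

The strategies $S_k$ are given in Section 5.2, and part (II) is proved in Appendix B.

### 4.3 Establishing the Lower Bound

We follow Le Cam's (1953) principle that superefficiency is confined to null sets.

*Proof of (I) and (III).* Fix a Gaussian measure. For rational $\gamma$ and an integer $n_0$, consider the closed set
$$\mathcal A=\{\lambda:\ n\mathcal E_n(S)\le\gamma\text{ for all }n\ge n_0\}.$$
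Apply Lebesgue's density theorem and the slicing principle. Outside a null set, every $\lambda\in\mathcal A$ has the following property: for each admissible $g$ with $d$ columns, the origin is a density point of $\{t:\lambda+gt\in\mathcal A\}$. There are countably many pairs $(\gamma,n_0)$. It therefore suffices to fix such a regular $\lambda\in\mathcal A$ and prove that $2\gamma\ge\Phi$.

*Reduction to estimation.* Put $r=n^{-1/2}$. Let $t$ range over the compact support of a smooth prior $\pi$, and let $R_t$ be the error rate under $\lambda+rgt$. Define
$$G(\theta)=\int g^\top\Sigma h_\theta\,dp,\qquad D=\int\psi\,(a-b)^\top\Sigma g\,d\mu .$$
The map $G$ is Lipschitz by (A2), and (1) with $J=2$ gives
$$G(\theta)-G(\theta^*)=D^\top(\theta-\theta^*)+o(|\theta-\theta^*|). \tag{6}$$
Expanding the softmax on the disagreement region gives
$$R_t(\theta)-R_t(\theta^*)=R(\theta)-R^*-r\,t^\top\big(G(\theta)-G(\theta^*)\big)+O(r^2|\theta-\theta^*|). \tag{7}$$

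Take sequences $t_n\to t$ and $\theta_n=\theta^*+ru_n$ along which $n(R_{t_n}(\theta_n)-\min R_{t_n})$ is bounded. By (7) and Lemma 1(1), $u_n$ is bounded, so we may assume that $u_n\to u$. Put $w=Dt$. Apply Lemma 1(2) to $\theta_n$, and use Lemma 1(3) to bound $\min R_{t_n}$ from above. This shows that $u\in\operatorname{range}M$ and
$$\liminf\ n\big(R_{t_n}(\theta_n)-\min R_{t_n}\big)\ \ge\ Q(u)-w^\top u+\tfrac12w^\top Mw=\tfrac12\big|M^{-1/2}u-M^{1/2}Dt\big|^2 .$$

Let $\hat v$ be the projection of $M^{-1/2}(\hat\theta-\theta^*)/r$ onto a fixed ball that contains all the vectors $M^{1/2}Dt$. We conclude that, uniformly in $t$ and $\hat\theta$,
$$\tfrac12|\hat v-M^{1/2}Dt|^2\le n\big(R_t(\hat\theta)-\min R_t\big)+o(1).$$
The left side is bounded, and $\pi\{t:\lambda+rgt\in\mathcal A\}\to1$. Hence
$$\mathbb E|\hat v-M^{1/2}Dt|^2\le2\gamma+o(1). \tag{8}$$

*The information of an adaptive strategy.* The query rule contributes no dependence on $t$ to the likelihood. The score is therefore $r\sum_i g(x_i)^\top(y_i-\mathbb E_t[y_i\mid x_i])$, a sum of martingale differences. Its second moment is at most $\sup_x\|\Sigma^{1/2}g\|_F^2+o(1)$. Combine (2) with (8), let $n\to\infty$, and then dilate $\pi$ so that its Fisher information tends to zero. We obtain
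$$2\gamma\,\sup_x\|\Sigma^{1/2}g\|_F^2\ \ge\ \big(\operatorname{tr}M^{1/2}D\big)^2. \tag{9}$$

*The least favorable direction.* Consider the bounded field
$$g^\circ=\frac{(a-b)(M^{1/2}\psi)^\top}{\sigma\,|M^{1/2}\psi|},$$
with $g^\circ=0$ where $M^{1/2}\psi=0$. It satisfies $\|\Sigma^{1/2}g^\circ\|_F\le1$ and gives $\operatorname{tr}M^{1/2}D=\sqrt\Phi$. Approximate $g^\circ$ in $L^2(\mu)$ by a continuous field $g$, and divide by $\max(1,\|\Sigma^{1/2}g\|_F)$. Then approximate the result uniformly by an admissible field. Inequality (9) yields $2\gamma\ge\Phi$, which proves (I).

For (III), the supremum in (9) can be replaced by $\int\|\Sigma^{1/2}g\|_F^2\,dq$. Take a set $E$ that carries $\mu$ and has $q(E)=0$, and approximate $g^\circ\mathbf 1_E$ in $L^2(\mu+q)$. The left side of (9) tends to zero while the right side tends to $\Phi>0$. So no finite $\gamma$ is possible. ∎

## 5 The Boundary Fisher Information Ratio in Practice

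The optimal proposal (5) lives on an unknown surface. We first locate that surface and then use it efficiently. Both steps rely on one subroutine.

**Fit$(\vartheta,\rho,m)$.** Let $B$ be the ball of radius $\rho$ around $\vartheta$. Query $m$ points from $p$ conditioned on $\mathrm{DIS}(B)$, and return a parameter in $\Theta\cap B$ with the fewest mistakes. If there is nothing to sample, return any point of $\Theta\cap B$. If $\Theta\cap B$ is empty, return a default point of $\Theta$.

Let $\Delta$ be the error rate of the output minus $\min_{\Theta\cap B}R$, with $\Delta=0$ in the empty case. By (A2) and the VC inequality, conditionally on the past,
$$\|\Delta\|_{10}\le\frac{L\rho}{\sqrt{m+1}},\qquad L=C_0K\sqrt V, \tag{10}$$
where $C_0$ is an absolute constant.

### 5.1 Replacing $\theta^*$ by a Pilot Estimate

The pilot shrinks a ball geometrically, as in the epoch methods of Ramdas and Singh (2013).

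> **Algorithm 1: Localization**
>
> **Inputs:** budget $m$, final radius $\rho_0$.
>
> 1. Put $\rho_j=2^j\rho_0$. Choose $j_0\ge0$ with $\rho_{j_0}\ge\operatorname{diam}\Theta$, and any $\vartheta_{j_0+1}\in\Theta$.
> 2. For $j=j_0,\dots,0$, set $\vartheta_j\leftarrow\mathrm{Fit}(\vartheta_{j+1},\rho_j,\lfloor m2^{-j-1}\rfloor)$.
> 3. **Return** $\vartheta_0$.

**Lemma 2.** *Suppose that $R-R^*\ge\kappa|\theta-\theta^*|^2$ on $\Theta$. With $\rho_0=m^{-1/2}$, we have $\|R(\vartheta_0)-R^*\|_2=O(1/m)$. With $\rho_0=L/(\kappa\sqrt m)$, we have $\|R(\vartheta_0)-R^*\|_2\le CL^2/(\kappa m)$ for an absolute constant $C$.*

*Proof.* By (10), the error at stage $j$ satisfies $\|\Delta_j\|_{10}\le\alpha2^{3j/2}$, where $\alpha=L\rho_0\sqrt{2/m}$. Let $j^*$ be the smallest index whose ball contains $\theta^*$. Every ball contains its own center, so
$$R(\vartheta_0)-R^*\le\sum_{i\le j^*}\Delta_i .$$
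If $j^*=j\ge1$, then $|\vartheta_j-\theta^*|>\rho_{j-1}$, and hence $\Delta_j\ge\kappa\rho_{j-1}^2$. Markov's inequality gives $\mathbb P(j^*=j)\le(\beta2^{-j/2})^{10}$, where $\beta=4\alpha/(\kappa\rho_0^2)$. By Hölder's inequality,
$$\|R(\vartheta_0)-R^*\|_2\le\alpha+\sum_{j\ge1}2\alpha2^{3j/2}(\beta2^{-j/2})^4\le C\alpha(1+\beta^4).$$
Substitute the two values of $\rho_0$. ∎

This already gives a finite-sample theorem for oracles that need not be continuous. Let $\nu_t(x)=\nu_0(x)+g(x)t$ be label distributions indexed by the unit ball of $\mathbb R^m$. Put $\Gamma(\theta)=\int g^\top h_\theta\,dp$, and suppose that
$$|\Gamma(\theta)|\le\Gamma_0,\qquad|\Gamma(\theta)-\Gamma(\theta')|\ge\ell\,|\theta-\theta'|$$
for some $\ell>0$. We perturb an oracle by replacing its label, with probability $s$, by a draw from $\nu_t$.

**Theorem 3.** *Let $s,\delta\in(0,1)$. There is a strategy, depending on neither $\eta$ nor $t$, with the following property. For every measurable $\eta$, and for at least a fraction $1-\delta$ of the $t$ in the unit ball, the excess error under $(1-s)\eta+s\nu_t$ satisfies*
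$$\mathcal E_n\le\frac{C\,K^2V\,m\,\Gamma_0}{s\,\delta\,\ell^2\,n}\qquad\text{for all }n\ge1 .$$

The proof uses the contact-set argument behind Jensen's lemma (Crandall et al., 1992, Lemma A.3). It plays the role of the isolation lemmas of smoothed analysis (Beier and Vöcking, 2006).

*Proof.* The error rate is $R_t=R_0-s\,t^\top\Gamma$. Put $\tau=\delta/(m\Gamma_0)$. For $|t'|\le1-\delta/m$, let $\theta'$ be any minimizer of $R_{t'}-\frac{s\tau}2|\Gamma|^2$, and set $t=t'+\tau\Gamma(\theta')$. Then $|t|\le1$, and completing the square gives
$$R_t(\theta)-R_t(\theta')\ge\tfrac{s\tau}2|\Gamma(\theta)-\Gamma(\theta')|^2\ge\tfrac{s\tau\ell^2}{2}|\theta-\theta'|^2 .$$

For two such choices, minimality gives $(t_1'-t_2')^\top(\Gamma(\theta_1')-\Gamma(\theta_2'))\ge0$. Hence $|t_1-t_2|\ge|t_1'-t_2'|$. The compact set of all resulting $t$ therefore maps onto the ball of radius $1-\delta/m$ by a 1-Lipschitz map. Its relative volume is at least $(1-\delta/m)^m\ge1-\delta$. Apply Lemma 2 with budget $n$ and $\kappa=s\tau\ell^2/2$. ∎

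For halfspaces under the uniform distribution on the sphere, take $\nu_t(+\mid x)=(1+t^\top x)/2$. Then $K^2,V,m=O(d)$ and $\Gamma_0=\ell\asymp d^{-1/2}$. So $O\big(d^{7/2}/(s\delta\varepsilon)\big)$ labels suffice for the perturbed problem, whatever the original oracle is.

The perturbation does not give passive learning the same rate. To show this, we place the usual two-point construction at every location.

**Proposition 1.** *Consider thresholds on $[0,1]$ with uniform $p$, labels $\pm1$, $s=1/8$, and $\nu_t$ of mean $t$. There is $c_0>0$ such that, for every passive learner with a large number $N$ of labels, some $\eta$ forces excess error at least $c_0N^{-2/3}$ for a fraction $c_0$ of the $t\in[-1,1]$.*

*Proof.* Divide $[0,1]$ into cells of width $w\asymp N^{-1/3}$ carrying independent random signs. Choose $\eta$ so that the perturbed label has mean $(x-\frac12)/2+t/8\pm w$, with the sign of the cell containing $x$.

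Fix $t$, and consider the cell that contains $\frac12-\frac t4$. With probability $1/16$, the two cells to its left are negative and the two to its right are positive. The Bayes classifier is then a threshold at one end of the cell, determined by the cell's own sign. Misclassifying half of the cell costs at least $w^2/4$.

The two signs give sample distributions with Kullback–Leibler divergence $O(Nw^3)=O(1)$. So the learner pays this cost with probability bounded away from zero. Average over $t$ and fix the signs. ∎

### 5.2 Attaining the Constant

For a smooth oracle, one could query the estimated boundary and take a Newton step. For a regular oracle this can fail, because the gradient at a point near $\theta^*$ need not be related to the position of $\theta^*$. Lemma 1 guarantees quadratic behavior only along the bottom of a possibly rough valley.

We therefore find several points on the bottom and take finite differences among them. The points are arranged spherically, as in zeroth-order optimization (Flaxman et al., 2005). Here this arrangement has an additional role. In the limit, the weight given to each label points along $M^{1/2}\psi$, so that finite differences cost no more than exact gradient measurements.

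For $k\ge6$ and $J=2dk$, let $\omega_1,\dots,\omega_J$ consist of $k$ rotated copies of $\{\pm\sqrt d\,e_i\}_{i\le d}$. Choose the rotations so that the empirical law of the $\omega_i$ tends to the uniform law on the sphere of radius $\sqrt d$ as $k\to\infty$. The collection is symmetric, and $J^{-1}\sum_i\omega_i\omega_i^\top=I$.

> **Algorithm 2: The strategy $S_k$**
>
> **Input:** budget $n$. Put $r=n^{-1/2}$ and $m=\lfloor n/k\rfloor$.
>
> 1. *(Calibrate)* From $\lceil n^{3/4}\rceil$ passive labels, compute the estimates $\hat M$ and $\hat\eta$ of Appendix B. Put $\hat\Sigma=\operatorname{diag}\hat\eta-\hat\eta\hat\eta^\top+rI$.
> 2. *(Localize)* Obtain $\vartheta$ from Algorithm 1 with budget $m$ and $\rho_0=m^{-1/2}$.
> 3. *(Probe)* For $i\le J$, set $\theta_i\leftarrow\mathrm{Fit}\big(\vartheta+r\hat M^{1/2}\omega_i,\ r/k^2,\ \lfloor n/(kJ)\rfloor\big)$.
> 4. *(Query)* Put $A(x)=\frac1{Jr^2}\sum_i\omega_ih_{\theta_i}(x)^\top$. Let $q\propto\|A\hat\Sigma^{1/2}\|_F$ be a density with respect to $p$. Query $n'=\lfloor(1-5/k)n\rfloor$ points from it, and set
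> $$\zeta=\int A\hat\eta\,dp+\frac1{n'}\sum_{j=1}^{n'}\frac{A(x_j)\big(y_j-\hat\eta(x_j)\big)}{q(x_j)} .$$
> If $A=0$ almost everywhere, set $\zeta=0$.
> 5. *(Step)* Set $\tilde\theta\leftarrow\mathrm{Fit}(\vartheta+r\hat M^{1/2}\zeta,\ r/k^2,\ m)$.
> 6. *(Check)* If $|\tilde\theta-\vartheta|\le k^2r$, estimate $R(\tilde\theta)-R(\vartheta)$ from $m$ labels in their disagreement region. **Return** $\tilde\theta$ if this estimate is at most $k^4r^2$. In every other case, **return** $\vartheta$.

For large $n$, the algorithm uses at most $n$ labels, in $O(\log n)$ querying iterations.

### 5.3 Monte-Carlo Approximation

**Proposition 2.** *Theorem 2(II) remains true if $p$ is unknown and queries are restricted to a pool of $N$ independent draws from $p$, each labeled at most once, provided that $N/n^{3/2}\to\infty$.*

*Proof.* In each call, replace $p$ by the empirical law of a fresh block of the pool. If a point is drawn twice, reuse its label.

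For Fit$(\vartheta,\rho,m)$, use a block of size $N'=\lceil(m+1)/\rho\rceil$. The number $Z$ of its points in the disagreement region satisfies $\|Z\|_{10}=O(m+1)$. By the VC inequality, resampling contributes an error of order $Z/(N'\sqrt{m+1})$. By symmetrization, the block itself contributes an error of order $\sqrt Z/N'$. So (10) holds with a different constant. Step 6 is handled in the same way. For fixed $k$, these blocks and Step 1 use $O(n^{3/2})$ points.

Give $\lfloor N/2\rfloor$ points to Step 4. With probability tending to one, $A$ is $O(r^{-2})$ and is supported on a set of mass $O(r)$. Conditionally on the block and its labels, $\zeta$ is unbiased for the block average of $A(x)y$. That average has mean $\int A\eta\,dp$ and variance $O(r^{-3}/N)=o(1)$.

The conditional variance of $\zeta$ is bounded as in (13) below, with the two integrals replaced by block averages. The expectation of their product exceeds the product of the integrals by at most $O(r^{-3}/N)$. The rest of Appendix B is unchanged. ∎

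A pool-based learner can be simulated by a passive learner that sees all $N$ labels. Proposition 1 therefore shows that a pool of order $n^{3/2}$ is necessary for the uniform rate in Theorem 3.

### 5.4 Comparison with Other Objectives

Sampling from a thin band of small score margins around the optimal boundary corresponds to $q\propto\mu$. Its ratio in (5) is $\mu(X)\int\sigma^2|M^{1/2}\psi|^2d\mu$. This equals $\Phi$ exactly when $\sigma|M^{1/2}\psi|$ is constant along the boundary. Uncertainty thus identifies the right support, and the FIR supplies the weights on it.

For a correct binary logistic model, $\sigma=1$ on the boundary and $H=\frac12\int\psi\psi^\top d\mu$. With $q\propto\mu$, the matrix $I_q$ becomes $\frac14\int\psi\psi^\top dq$ in the identifiable directions. This is the ordinary Fisher information.

**Table 1.** Labels needed for excess error $\varepsilon$, in the settings of the cited results.

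| Oracle | Passive | Active |
|---|---|---|
| Worst case | order $\varepsilon^{-2}$ | order $\varepsilon^{-2}$ |
| Arbitrary, then perturbed (Theorem 3, Proposition 1) | can be $\Omega(\varepsilon^{-3/2})$ | $O(\varepsilon^{-1})$ |
| Almost every continuous oracle (Theorem 2) | not $O(\varepsilon^{-1})$ if $\Phi>0$ | $(\Phi+o(1))/(2\varepsilon)$ |

## 6 Conclusion

A Fisher information ratio remains the right objective when the model is wrong and the loss is the error rate, once it is computed on the decision boundary. Its optimal value is the exact constant of active learning for almost every oracle whose best classifier is nonsingular.

The analysis concerns a fixed family, and the output must belong to that family. It counts labels rather than computation, since Fit minimizes an empirical error rate. Two questions remain open: what happens at singular optima, and whether the speed $k(n)$ in Corollary 1 can be chosen independently of the Gaussian measure.

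## Appendix A: Proof of Theorem 1

Generic second-order behavior under linear tilts is a known theme in optimization (see Drusvyatskiy et al., 2016). We transfer it to perturbations of the oracle.

Fix a Gaussian measure and let $g=(g_1,\dots,g_m)$. The error rate $R_t(\theta)$ under $\lambda+gt$ has uniformly bounded second derivatives in $t$. So Alexandrov's theorem applies to $W(t)=\min_\theta R_t(\theta)$. By the slicing principle, almost surely $W$ has a second-order expansion at $t=0$, for every $m$. Fix such a $\lambda$.

With $G$ as in Section 4.3,
$$R_t(\theta)=R(\theta)-t^\top G(\theta)-\tfrac12t^\top G_2(\theta)t+O(|t|^3)$$
uniformly in $\theta$. Both $G$ and $G_2$ are Lipschitz by (A2).

*Uniqueness.* For any minimizer $\theta$ of $R$, the function $t\mapsto R_t(\theta)$ touches $W$ from above at zero. Hence $G(\theta)=-\nabla W(0)$. Two minimizers therefore satisfy
$$\int g_j^\top\Sigma(h_\theta-h_{\theta'})\,dp=0\quad\text{for every }j.$$
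By density, $\Sigma(h_\theta-h_{\theta'})=0$ almost everywhere, so the classifiers coincide. Now suppose that a minimizer $\theta^*$ is nonsingular. Identifiability makes it unique.

*Expansion in the coordinates $G$.* As $t\to0$, the minimizers of both $R_t$ and $R-t^\top G$ converge to $\theta^*$. Hence
$$\min_\theta\,(R-t^\top G)=W(t)+\tfrac12t^\top G_2(\theta^*)t+o(|t|^2).$$
So for some $M_G\succeq0$,
$$\max_\theta\big[t^\top(G(\theta)-G(\theta^*))-R(\theta)+R^*\big]=\tfrac12t^\top M_Gt+o(|t|^2). \tag{11}$$
As in Lemma 1(1), this implies $R(\theta)-R^*\ge c'|G(\theta)-G(\theta^*)|^2$ for some $c'>0$.

*Change of coordinates.* Let $D$ be as in (6). If $u\in T$ satisfies $D^\top u=0$ for every $m$, then density gives $(\psi^\top u)\,\Sigma(a-b)=0$ $\mu$-almost everywhere. Invertibility gives $u=0$. Since $T$ is finite-dimensional, $D^\top$ is injective on $T$ for some $m$.

Choose a matrix $B$ with $BD^\top u=u$ on $T$. The distance from $\theta-\theta^*$ to $T$ is $o(|\theta-\theta^*|)$, so (6) gives
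$$B\big(G(\theta)-G(\theta^*)\big)=\theta-\theta^*+o(|\theta-\theta^*|).$$
Consequently $R$ grows at least quadratically near $\theta^*$, and on all of $\Theta$ by compactness and uniqueness.

Put $t=B^\top w$. By quadratic growth, the maxima in (3) and (11) are attained within $O(|w|)$ of $\theta^*$. In that region the two objectives differ by $o(|w|^2)$. Thus (3) holds with $M=BM_GB^\top$. ∎

## Appendix B: Proof of Theorem 2(II)

Fix a regular $\lambda$. Limits are taken as $n\to\infty$ with $k$ fixed. Constants $C$ may depend on $\lambda$ and the family, but not on $n$ or $k$. Write
$$\mathcal L(\theta)=(R(\theta)-R^*)/r^2,$$
and let $P$ be the orthogonal projection onto the range of $M$.

**Step 1: calibration.** The passive empirical error satisfies $\sup_\theta|\hat R-R|=O_P(n^{-3/8})$. Put $\hat\varphi(w)=\sup_\theta[w^\top\theta-\hat R(\theta)]$ and $\tau=n^{-1/8}$. By (3),
$$\tau^{-2}\big[\hat\varphi(\tau w)+\hat\varphi(-\tau w)-2\hat\varphi(0)\big]\to w^\top Mw$$
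in probability. Use $w=e_i$ and $w=e_i+e_j$ to estimate the entries of $M$, and project onto the positive semidefinite cone. This defines $\hat M$, and $\hat M\to M$ in probability.

For $\hat\eta$, fix a sequence of finite covers of $X$ by nonempty open sets, with mesh tending to zero. Among the first $n$ covers, take the last one that has at most $n^{1/4}$ members, each containing at least $n^{1/4}$ sample points. Average the labels within a member containing $x$. Full support, uniform continuity and Hoeffding's inequality give $\sup_x|\hat\eta-\eta|\to0$ in probability.

**Step 2: the pilot.** Put $Y=\mathcal L(\vartheta)$ and $v_0=M^{-1/2}(\vartheta-\theta^*)/r$. Lemmas 1(1) and 2 give
$$\|Y\|_2\le Ck,\qquad \mathbb E|v_0|^2\le Ck .$$
Since $Q$ is infinite outside the range of $M$, Lemma 1(2) implies
$$\vartheta=\theta^*+r\big(M^{1/2}v_0+o_P(1)\big).$$

Suppose that Fit is called with radius $r/k^2$ and center $\theta^*+r(M^{1/2}v+o_P(1))$, where $v=O_P(1)$. With probability tending to one, the ball meets $\Theta$, and the output $\theta$ satisfies
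$$\tfrac12|Pv|^2-Ck^{-2}|v|-o_P(1)\ \le\ \mathcal L(\theta)\ \le\ \tfrac12|Pv|^2+\Delta/r^2+o_P(1). \tag{12}$$
Nonemptiness and the upper bound follow from Lemma 1(3) with $w=M^{-1/2}v$. The lower bound follows from Lemma 1(2) and the inequality $Q(M^{1/2}v+e)\ge\frac12|Pv|^2-C|e||v|$. A subsequence argument makes these statements uniform over bounded $v$, which justifies their use for random $v$.

**Step 3: the probes.** By (10), each probe has $\|\Delta\|_2/r^2\le C/k$. Since $\sum_i\omega_i=0$,
$$\int A\eta\,dp=-\frac1J\sum_i\omega_i\,\mathcal L(\theta_i).$$
The symmetry and isotropy of the $\omega_i$ give
$$\frac1J\sum_i\omega_i\cdot\tfrac12|v_0+P\omega_i|^2=v_0 .$$
Applying (12) with $v=v_0+\omega_i$, we obtain a nonnegative random variable $U$ with
$$\Big|v_0+\int A\eta\,dp\Big|\le U+o_P(1),\qquad\|U\|_2\le C/k .$$

**Step 4: the variance.** Put $\xi=\zeta-\int A\eta\,dp$. Given Steps 1–3, $\xi$ is centered, and
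$$\mathbb E\big[|\xi|^2\mid\text{past}\big]\le\frac1{n'}\int\|A\hat\Sigma^{1/2}\|_F\,dp\ \int_{A\ne0}\frac{\|A\Sigma^{1/2}\|_F^2+|A(\eta-\hat\eta)|^2}{\|A\hat\Sigma^{1/2}\|_F}\,dp. \tag{13}$$
Each row of $A$ sums to zero, so $\|A\|_F\le C\|A\Sigma^{1/2}\|_F$. By Step 1, the right side of (13) equals
$$\frac{1+o_P(1)}{1-5/k}\Big(r\int\|A\Sigma^{1/2}\|_F\,dp\Big)^2 .$$

Put $u_i=(\theta_i-\theta^*)/r$, and apply (1) to
$$F(x,y_1,\dots,y_J)=\Big\|J^{-1}\sum_i\omega_iy_i^\top\Sigma(x)^{1/2}\Big\|_F .$$
The limit in (1) is continuous in the $u_i$, so the convergence is uniform over bounded offsets. Therefore
$$r\int\|A\Sigma^{1/2}\|_F\,dp=\int\sigma\int_{\mathbb R}\Big|\frac1J\sum_i\omega_i\mathbf 1\{z+\psi^\top u_i>0\}\Big|\,dz\,d\mu+o_P(1).$$

Each $u_i$ is within $k^{-2}+o_P(1)$ of $M^{1/2}(v_0+\omega_i)$, and a shift of $z$ removes $v_0$. The inner integral is thus at most $\chi_k(M^{1/2}\psi)+Ck^{-2}+o_P(1)$, where
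$$\chi_k(v)=\int_{\mathbb R}\Big|\frac1J\sum_i\omega_i\mathbf 1\{z+v^\top\omega_i>0\}\Big|\,dz .$$

Let $\omega$ be uniform on the sphere of radius $\sqrt d$. By rotational symmetry, $\mathbb E[\omega\mathbf 1\{z+v^\top\omega>0\}]$ is a nonnegative multiple of $v$ for every $z$. Its integral over $z$ is $\mathbb E[\omega\omega^\top]v=v$. The integrand defining $\chi_k$ is bounded and vanishes for $|z|>\sqrt d\,|v|$. Dominated convergence therefore gives $\chi_k(v)\to|v|$ as $k\to\infty$.

It follows that there are constants $\Phi_k\to\Phi$, and events $E_n$ determined by Steps 1–3, such that
$$\mathbb P(E_n)\to1,\qquad \limsup_n\ \mathbb E\big[|\xi|^2\mathbf 1_{E_n}\big]\le\Phi_k .$$

**Step 5: the final fit.** Apply (12) with $v=v_0+\zeta$. Then $\mathcal L(\tilde\theta)\le Z+o_P(1)$, where $Z=\frac12(|\xi|\mathbf 1_{E_n}+U)^2+\Delta/r^2$. This variable satisfies
$$\limsup_n\ \mathbb EZ\le\tfrac12\big(\sqrt{\Phi_k}+C/k\big)^2+C/k. \tag{14}$$
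Also, up to $o_P(1)$, the quantity $|\tilde\theta-\vartheta|/r$ is bounded by a variable whose second moment is at most $Ck$.

**Step 6: convergence of expectations.** Let $r^2\Xi$ be the estimation error in the check, with $\Xi=0$ if no check is made. By (A2), $\|\Xi\|_2\le Ck^{5/2}$.

Rejection of $\tilde\theta$ requires one of three events:
$$|\tilde\theta-\vartheta|>k^2r,\qquad \mathcal L(\tilde\theta)>k^4/2,\qquad |\Xi|>k^4/2 .$$
Markov's inequality gives $\limsup_n\mathbb P(\text{reject})\le Ck^{-3}$.

The output always satisfies $\mathcal L(\hat\theta)\le Y+k^4+|\Xi|$. So $\mathcal L(\hat\theta)$ is uniformly integrable in $n$. It also satisfies
$$\mathcal L(\hat\theta)\le Z+Y\mathbf 1\{\text{reject}\}+o_P(1).$$
Using (14) and the Cauchy–Schwarz inequality,
$$\limsup_n\ n\mathcal E_n(S_k)\le\tfrac12\big(\sqrt{\Phi_k}+C/k\big)^2+Ck^{-1/2}.$$
The right side tends to $\Phi/2$ as $k\to\infty$. ∎
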